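# Nothing but the Key: Query Abduction with Fresh Individuals under AR Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under AR semantics, abduction asks for assertions whose addition to an inconsistent knowledge base makes an observation hold in every repair. Its complexity has been studied for atomic observations and hypotheses over known individuals. We consider unions of conjunctive queries as observations and admit fresh individuals. Our main result is a dichotomy. Fix a set Δ of functional dependencies, and consider TBoxes consisting of Δ, keys on other relations, and negative constraints with at most two atoms. Then existence of a hypothesis is decidable if and only if Δ is in Boyce–Codd normal form. In the decidable case, there are finitely many subset-minimal hypotheses up to renaming, and they can be computed. For description logics, existence of signature-restricted hypotheses is $\Sigma_3^P$-complete for DL-Lite$_R$ and NExpTime$^{\rm NP}$-complete for DL-Lite$_A$. It is undecidable once DL-Lite$_A$ can also state that three basic concepts have no common instance.

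## 1 Introduction

When an expected query answer is missing, abduction explains this by proposing data that would produce it. The proposal often involves objects that the data does not mention yet. For this reason, Calvanese et al. [3] allow *fresh individuals* in hypotheses and take unions of conjunctive queries (UCQs) as observations. For consistent DL-Lite$_A$ knowledge bases, one match of the query suffices as a hypothesis, and existence is in NP.

If the data is inconsistent, a standard remedy is AR semantics [8], which accepts the consequences common to all repairs. Haak, Koopmann, Mahmood and Turhan [1, 2] classify many variants of abduction under this semantics, for atomic observations and without fresh individuals. In particular, existence of signature-restricted hypotheses is coNP-complete for DL-Lite$_R$ [2]. They also observe that an AR-hypothesis may be forced to create new conflicts [1]. This effect is our starting point.

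**Example 1.** Two clinics have merged, and the records disagree on which one was closed:
$$\mathit{mergedInto}(\mathit{north},\mathit{south})\qquad \mathit{mergedInto}(\mathit{south},\mathit{north}).$$
The roles *physician* and *worksAt* are functional, and the TBox further contains
$$\exists \mathit{mergedInto}\sqsubseteq\neg\exists \mathit{mergedInto}^-,\quad \exists \mathit{mergedInto}\sqsubseteq\neg\exists \mathit{worksAt}^-,\quad \exists \mathit{mergedInto}^-\sqsubseteq \mathit{Clinic}.$$
We want to explain $\exists x,y\,(\mathit{physician}(\mathit{ann},x)\wedge \mathit{worksAt}(x,y)\wedge \mathit{Clinic}(y))$ using the two functional roles. For a fresh individual $d$, the set
$$\{\mathit{physician}(\mathit{ann},d),\ \mathit{worksAt}(d,\mathit{north}),\ \mathit{worksAt}(d,\mathit{south})\}$$
is an AR-hypothesis. It is inconsistent on its own, and so is every other AR-hypothesis over these roles.

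New conflicts create new repairs, and these may need further matches, which create further conflicts. Without fresh individuals, this process runs out of assertions. With them, it is not clear that it ends. In [1], fresh individuals are set aside for $\mathcal{EL}_\bot$ on the expectation that the cost of classical abduction dominates. Table 1 shows that the situation for query abduction in DL-Lite and its relatives is very different.

| TBox language | Existence of AR-hypotheses |
|---|---|
| DL-Lite$_{core}$, DL-Lite$_R$ | $\Sigma_3^P$-complete (Theorem 12) |
| DL-Lite$_A$ | NExpTime$^{\rm NP}$-complete (Theorem 12) |
| Keys and two-atom negative constraints, any arity | decidable (Theorem 6) |
| The same, with any fixed set of dependencies not in Boyce–Codd normal form | undecidable (Theorem 8) |
| DL-Lite$_A$ with $B_1\sqcap B_2\sqcap B_3\sqsubseteq\bot$ | undecidable (Theorem 9) |

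*Table 1: Results for UCQ observations and signature-restricted hypotheses with fresh individuals. In every row, classical abduction is in NP and AR entailment is in $\Pi_2^P$.*

Among other related work, Du et al. [4] treat abduction for rewritable ontologies under IAR semantics, where new conflicts never help. Koopmann [5] studies fresh individuals under classical semantics and derives undecidability for $\mathcal{ALCF}$ from query emptiness [6]. That logic has disjunction and recursion, whereas the TBoxes in our undecidability proofs derive no facts at all.

## 2 Preliminaries

An *assertion* has the form $R(\bar a)$ for a relation symbol $R$ of any arity and individuals $\bar a$. An *ABox* is a finite set of assertions. We adopt the unique name assumption.

### 2.1 Constraints and DL-Lite

A *negative constraint* (NC) of *width* $w$ has the form $\varphi\to\bot$, where $\varphi$ is a conjunction of $w$ relational atoms over variables. A violation of an NC is preserved by every map on individuals.

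A *functional dependency* (FD) $R\colon X\to Y$ states that $R$-assertions agreeing on the positions $X$ agree on the positions $Y$. If $Y$ contains all positions, then $X$ is a *key*. A set of FDs is in *Boyce–Codd normal form* (BCNF) if, whenever it implies $R\colon X\to Y$ with $Y\not\subseteq X$, it implies that $X$ is a key. Such a set is equivalent to a set of keys.

A *constraint TBox* is a finite set of NCs and FDs. An ABox is consistent with it if it satisfies the constraints as a database, and then it entails exactly the UCQs that it satisfies.

In DL-Lite, a role $Q$ is a role name $r$ or its inverse $r^-$, and a *basic concept* $B$ is a concept name or $\exists Q$. We identify $r^-(x,y)$ with $r(y,x)$. DL-Lite$_{core}$ has axioms $B\sqsubseteq B'$ and $B\sqsubseteq\neg B'$. DL-Lite$_R$ adds $Q\sqsubseteq Q'$ and $Q\sqsubseteq\neg Q'$. DL-Lite$_A$ further allows declaring $Q$ functional if neither $Q$ nor its inverse is the right-hand side of a positive role inclusion. We use two standard facts about DL-Lite$_A$ [9, 10].

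**(D1)** An ABox is inconsistent iff one or two of its assertions do one of the following:

- **(N)** they put an individual into two basic concepts whose disjointness is entailed;
- **(R)** they put a pair of individuals into two roles whose disjointness is entailed;
- **(F)** they have the form $Q(x,y),Q(x,y')$ with $Q$ functional and $y\ne y'$.

**(D2)** UCQ entailment is in NP. If a consistent ABox entails a UCQ whose disjuncts have at most $m$ atoms, then so does a subset with at most $m$ assertions.

A *key TBox* is a DL-Lite$_A$ TBox, or a constraint TBox consisting of keys and NCs of width at most two. In both cases, consistency is characterised by keys and NCs of width at most two.

### 2.2 Abduction under Repair Semantics

A *repair* of a knowledge base (KB) $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ is a maximal consistent subset of $\mathcal A$, and a *conflict* is a minimal inconsistent one. We write $\mathcal K\models_{AR}\alpha$ if every repair entails $\alpha$.

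**Definition 2.** An *abduction problem* consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$, a Boolean UCQ $\alpha$ with $\mathcal K\not\models_{AR}\alpha$, and a finite set $\Sigma$ of relation symbols. A *hypothesis* is an ABox $\mathcal H$ over $\Sigma$, with arbitrary individuals, such that $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{AR}\alpha$. It is *conflict-confining* if $\mathcal A\cup\mathcal H$ has the same conflicts as $\mathcal A$. The *existence problem* asks whether there is a hypothesis.

Individuals in $\mathcal A$ or $\alpha$ are *named*, and all others are *fresh*. We only consider the finitely many relation symbols of the given problem.

Let $m$ be the largest number of atoms in a disjunct of $\alpha$. A *match* is a consistent set of at most $m$ assertions that entails $\alpha$. Two sets of assertions are *compatible* if their union is consistent. Two individually consistent assertions *clash* if they are not compatible.

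For a possibly infinite family $\mathcal S$ of matches, let $V(\mathcal S)=\mathcal A\cup\bigcup\mathcal S$. We call $\mathcal S$ *robust* if every finite consistent $I\subseteq V(\mathcal S)$ is compatible with some member of $\mathcal S$. The next lemma rephrases a known characterisation of AR entailment [7].

**Lemma 3.** *(i) If $\mathcal H$ is a hypothesis, then every consistent $I\subseteq\mathcal A\cup\mathcal H$ is compatible with a match contained in $\mathcal A\cup\mathcal H$. (ii) If $\mathcal S$ is finite and robust and $V(\mathcal S)\setminus\mathcal A$ is over $\Sigma$, then $V(\mathcal S)\setminus\mathcal A$ is a hypothesis.*

*Proof.* For (i), extend $I$ to a repair and take a match in it. For (ii), each repair of $V(\mathcal S)$ is compatible with a member of $\mathcal S$, and contains it by maximality. ∎

## 3 The Decidability Frontier

**Theorem 4.** *Fix a finite set $\Delta$ of FDs and $w\ge2$. Consider TBoxes consisting of $\Delta$, keys for relations not mentioned in $\Delta$, and NCs of width at most $w$. The existence problem for these TBoxes is (i) decidable if $\Delta$ is in BCNF and $w=2$, and (ii) undecidable otherwise.*

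Part (i) follows from Theorem 6, and part (ii) from Theorems 8 and 9.

### 3.1 Decidability for Keys

The central step is to show that infinite hypotheses would be no more powerful than finite ones. We describe a family by finitely many patterns with generic instances. This is a familiar device from sunflower arguments [11] and from decompositions into irreducible components. The difficulty lies with keys, which can make generic instances clash with each other. Case 2 below handles this.

**Lemma 5.** *For key TBoxes, every robust family has a finite robust subfamily.*

*Proof.* A *pattern* is a set of at most $m$ atoms whose arguments are individuals or variables. Its *rank* is its number of variables, and its *instances* arise by substituting individuals for the variables. A *cover* of $\mathcal S$ is a finite set of patterns such that each member of $\mathcal S$ is an instance of one of them.

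Covers exist and ranks are bounded. Counting the patterns of each rank, highest rank first, assigns to each cover a vector of fixed length. The *weight* of $\mathcal S$ is the lexicographically least vector of a cover. We use well-founded induction on the weight.

Call a pattern *dense* in $\mathcal S$ if, for every finite set $K$ of individuals, it has an instance in $\mathcal S$ that sends the variables injectively outside $K$. Suppose this fails for a pattern of a cover and some $K$. We can then replace the pattern by the finitely many patterns obtained by identifying two variables or substituting an element of $K$ for a variable. These have smaller rank. Hence all patterns of a least cover are dense.

We view $\mathcal S$ as a first-order structure $\mathfrak M$ whose elements are individuals, with constants for the named ones. For each sequence $R_1,\dots,R_m$ of relation symbols, it has a predicate containing the tuples $(\bar u_1,\dots,\bar u_m)$ with $\{R_1(\bar u_1),\dots,R_m(\bar u_m)\}\in\mathcal S$. For given relation symbols, being a match and being consistent depend only on the equalities among arguments and constants. Moreover, $V(\mathcal S)$ is definable, so robustness is expressed by one sentence for each size of $I$. Thus elementary substructures and extensions of $\mathfrak M$ again describe robust families.

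Passing to a subfamily does not increase the weight, so by Löwenheim–Skolem we may assume that $\mathfrak M$ is countable. Fix a least cover. Call an atom *open* if it contains a variable, but has individuals at all positions of some key.

**Case 1: no pattern of the cover has an open atom.** By density, choose for each pattern $P$ an instance $S_P\in\mathcal S$ that sends the variables injectively to *private* individuals. These are fresh, and occur neither in the cover nor in any other chosen instance. We show that the family of all $S_P$ is robust.

Let $I\subseteq\mathcal A\cup\bigcup_PS_P$ be consistent. Some $S\in\mathcal S$ is compatible with $I$, and $S$ is an instance of some $P$. There is a map $h$ with $h(S_P)=S$ that moves only private individuals of $S_P$.

Suppose that $f\in S_P$ clashes with $g\in I$. Then $g\notin S_P$, so $g$ contains no private individual of $S_P$, and $h(g)=g$. If $f,g$ violate an NC, then so do $h(f),g$, which is impossible. So $f$ and $g$ agree on a key. The atom of $P$ that yields $f$ therefore has no variable in that key. As it is not open, it has no variable at all. Hence $f\in S$, a contradiction.

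**Case 2: some pattern $P$ of the cover has an open atom $W$.** Any two distinct instances of $W$ violate a key.

Let $\mathfrak N$ be an $\aleph_1$-saturated elementary extension of $\mathfrak M$ [12], so that every finitely satisfiable set of formulas with countably many parameters is realised in $\mathfrak N$. Let $\mathcal S^*$ be its family. By elementarity, our cover also covers $\mathcal S^*$.

Call the individuals of $\mathfrak M$ *old* and the others *new*. An assertion is *old* if all its individuals are old. It is *anchored* if it has old individuals at all positions of some key.

By density and saturation, $P$ has an instance in $\mathcal S^*$ that sends the variables injectively to new individuals. Let $f^*$ be the corresponding instance of $W$. Define $\mathcal S'$ as the family of all $S\in\mathcal S^*$ such that

- **(a)** every instance of $W$ in $S$ belongs to $\mathcal A\cup\{f^*\}$, and
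- **(b)** every assertion of $S$ is old, or equals $f^*$, or is unanchored and compatible with $f^*$.

**Claim 1.** *$\mathcal S'$ is robust.*

*Proof of claim.* Let $I\subseteq V(\mathcal S')$ be finite and consistent.

*Assume first that $I$ is compatible with $f^*$.* A *cell* consists of a relation symbol, one of its keys, and a tuple of old individuals for that key. An assertion with this symbol and these key values *lies in* the cell. Enumerate the cells as $c_0,c_1,\dots$, and let $J_0=I\cup\{f^*\}$. Obtain $J_{n+1}$ from $J_n$ by adding one assertion of $V(\mathcal S)$ that lies in $c_n$ and is compatible with $J_n$, if there is one.

Every $J_n$ is compatible with a member of $\mathcal S^*$. The $J_n$ form a chain and there are finitely many sequences $R_1,\dots,R_m$, so one sequence serves for all $n$. By saturation, a single $S\in\mathcal S^*$ is compatible with all $J_n$. In particular, $S$ is compatible with $I$ and with $f^*$, and so it satisfies (a).

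If (b) fails, then $S$ contains an anchored assertion $g\neq f^*$ that is not old. Let $g$ lie in $c_n$. We have $g\notin J_n$, since all assertions of $J_n$ other than $f^*$ are old or unanchored. By elementarity, we can replace the new individuals of $g$ injectively by old individuals that occur in neither $J_n$ nor $g$, and obtain some $g'\in V(\mathcal S)$.

Suppose that $g'$ clashes with some $j\in J_n$. If they violate an NC, then undoing the replacement shows that $g,j$ violate it too. If they agree on a key, then no replacement took place in that key, so the distinct assertions $g,j$ agree on it. Both are impossible, so $g'$ is compatible with $J_n$.

Since $g'$ lies in $c_n$, the set $J_{n+1}$ contains an old assertion in $c_n$. That assertion clashes with $g$, a contradiction. Hence $S\in\mathcal S'$.

*Assume now that some $g\in I$ clashes with $f^*$.* Then $f^*\notin I$. By (b), $g$ is old, and so is every anchored assertion of $I$.

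By elementarity, there is a map $e$ that fixes all old individuals, is injective on the individuals of $I$, and satisfies $e(I)\subseteq V(\mathcal S)$. The set $e(I)$ is consistent, so some $S\in\mathcal S$ is compatible with it.

This $S$ is also compatible with $I$. A violation of an NC would be preserved by $e$. An assertion of $I$ that agrees on a key with an assertion of $S$ is anchored, hence old, hence in $e(I)$.

As $S$ is old, it satisfies (b). For (a), let $f\in S$ be an instance of $W$. Then $f$ is the image of $f^*$ under a map that fixes all old individuals. Since $f$ and $g$ are compatible, $f^*$ and $g$ violate no NC, so they agree on a key. Their values there are old, so $f$ agrees with $g$ on that key, and $f=g$. Thus $f$ is an old instance of $W$ in $V(\mathcal S')$, which means $f\in\mathcal A$. Hence $S\in\mathcal S'$. ◁

By (a), $P$ is not dense in $\mathcal S'$. So $\mathcal S'$ has smaller weight than $\mathcal S$, and by induction it has a finite robust subfamily. By elementarity, $\mathcal S$ contains a copy of this subfamily under an injective renaming of fresh individuals. The copy is robust. ∎

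Compactness and the completeness theorem turn this lemma into an algorithm.

**Theorem 6.** *Given an abduction problem with a key TBox, one can compute hypotheses $\mathcal H_1,\dots,\mathcal H_r$, with $r\geq0$, such that every hypothesis contains some $\mathcal H_i$ up to renaming fresh individuals. In particular, existence is decidable, and the subset-minimal hypotheses form a finite, computable set up to renaming.*

*Proof.* Read first-order structures as possibly infinite sets $\mathcal B$ of assertions. Let $\Theta$ be the recursive theory stating that

1. the named individuals are distinct, $\mathcal A\subseteq\mathcal B$, and $\mathcal B\setminus\mathcal A$ is over $\Sigma$, and
2. for each $n$, every consistent set of at most $n$ assertions of $\mathcal B$ is compatible with a match contained in $\mathcal B$.

For a hypothesis $\mathcal H$, let $\psi_{\mathcal H}$ state that $\mathcal B$ contains $\mathcal H$ up to renaming fresh individuals.

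The matches contained in a model of $\Theta$ form a robust family. By Lemmas 5 and 3(ii), the model satisfies some $\psi_{\mathcal H}$. By compactness, $\Theta$ entails a finite, possibly empty disjunction $\psi_{\mathcal H_1}\vee\dots\vee\psi_{\mathcal H_r}$. Being a hypothesis is decidable, so we can find such a disjunction by enumerating proofs. Finally, if $\mathcal H$ is any hypothesis, then $\mathcal A\cup\mathcal H$ is a model of $\Theta$ by Lemma 3(i), and so it contains a renamed $\mathcal H_i$. As we may take each $\mathcal H_i$ disjoint from $\mathcal A$, this copy lies in $\mathcal H$. ∎

Removing assertions never adds conflicts. The list therefore contains a hypothesis with the fewest assertions and one with the fewest conflicts, whenever a hypothesis exists.

### 3.2 Undecidability beyond Keys

We reduce from halting of deterministic two-counter machines started with zero counters [13]. Let $\mathcal M$ have initial state $q_0$ and halting state $q_h$, and assume w.l.o.g. that each step changes the state.

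Both reductions use *data assertions* over a concept $\mathit{Zero}$ and functional roles $\mathit{state}$, $\mathit{cnt}_1$, $\mathit{cnt}_2$, $\mathit{pred}$, $\mathit{next}$. The only other constraint on these symbols is $\mathit{Zero}\sqsubseteq\neg\exists \mathit{pred}$. The states and $0$ serve as individuals. Let
$$\mathit{Conf}(x,q,u,v)=\mathit{state}(x,q)\wedge \mathit{cnt}_1(x,u)\wedge \mathit{cnt}_2(x,v),$$
$$\mathit{Start}(x)=\mathit{Conf}(x,q_0,0,0),\qquad \mathit{End}(x)=\mathit{state}(x,q_h).$$
The formula $\mathit{Step}(x,y)$ is the conjunction of $\mathit{next}(x,y)$ with a disjunction over all transitions. A transition from $q$ to $q'$ on the first counter contributes the following, with $u,u',v$ existentially quantified:

- for an increment, $\mathit{Conf}(x,q,u,v)\wedge \mathit{Conf}(y,q',u',v)\wedge \mathit{pred}(u',u)$;
- for a decrement, $\mathit{Conf}(x,q,u,v)\wedge \mathit{Conf}(y,q',u',v)\wedge \mathit{pred}(u,u')$;
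- for a successful zero test, $\mathit{Conf}(x,q,0,v)\wedge \mathit{Conf}(y,q',0,v)$.

The second counter is symmetric. A *store* is a consistent set of data assertions containing $\mathit{Zero}(0)$. An individual is *reachable* in a store if zero or more *Step*s lead to it from an individual satisfying *Start*. Note that $\mathit{Step}(x,y)$ implies $x\ne y$.

**Lemma 7.** *If $\mathcal M$ halts, then some store has distinct fresh individuals $x_0,\dots,x_n$ satisfying $\mathit{Start}(x_0)$, $\mathit{Step}(x_j,x_{j+1})$ for $j<n$, and $\mathit{End}(x_n)$. Otherwise, no reachable individual of any store satisfies $\mathit{End}$.*

*Proof.* For the first part, write down the run using individuals $0,1,2,\dots$ with $\mathit{pred}(j+1,j)$.

For the second, give $u$ the value $j$ if a *pred*-path of length $j$ leads from $u$ to $0$. Values are unique, since *pred* is functional and $0$ has no *pred*-successor. By induction along *Step*, using functionality, the state and counter values of every reachable individual form a configuration of the run of $\mathcal M$. ∎

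In both reductions, the ABox contains mutually exclusive *modes*. Some modes force a hypothesis to supply, for each configuration it mentions, assertions that can block it. A final mode demands an unblocked configuration. Only a halting run prevents all configurations from being blocked at once.

**Theorem 8.** *For every set $\Delta$ of FDs that is not in BCNF, there is a fixed KB for which the existence problem is undecidable, even if $\Sigma$ contains all relation symbols. Its TBox consists of $\Delta$, keys for other relations, and NCs of width two.*

*Proof.* There are a relation $R$ and a set $X$ of positions whose closure $X^+$ under $\Delta$ is strictly larger than $X$, but does not contain all positions. Write $R\langle u,x,z\rangle$ for the atom with $u$ at $X$, $x$ at $X^+\setminus X$, and $z$ elsewhere. For individuals $a,b_1,b_2$, let $F_i(x)=R\langle a,x,b_i\rangle$. Then $\{F_i(x),F_j(y)\}$ violates $\Delta$ iff $x\ne y$.

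The TBox consists of $\Delta$, the constraints on data assertions, and the following NCs over new symbols $L,N,M_0,\dots,M_4$:
$$R\langle u,x,z\rangle\wedge L(z,x)\to\bot,\quad R\langle u,x,z\rangle\wedge N(z,x,y)\to\bot,\quad N(z,x,y)\wedge L(z,y)\to\bot,$$
together with $M_i(z)\wedge M_j(z')\to\bot$ for $i\neq j$, and $M_i(z)\wedge\beta\to\bot$ for each atom $\beta$ listed for $M_i$ below.

| Mode | Atoms $\beta$ | Demand |
|---|---|---|
| $M_0(b_1)$ | none | true |
| $M_1(b_1)$ | $R\langle u,x,z\rangle$, $N(z,x,y)$ | $F_2(x)\wedge(\mathit{Start}(x)\vee L(b_1,x))$ |
| $M_2(b_1)$ | $R\langle u,x,z\rangle$, $L(z,x)$ | $F_2(x)\wedge(\mathit{End}(x)\vee(\mathit{Step}(x,y)\wedge N(b_1,x,y)))$ |
| $M_3(b_1)$ | $L(z,x)$, $N(z,x,y)$ | $F_1(x)\wedge F_2(x)$ |
| $M_4(b_2)$ | $R\langle u,x,z\rangle$ | $F_1(x)$ |

The ABox $\mathcal A$ contains $\mathit{Zero}(0)$ and the five modes. The observation $\alpha$ states that some mode holds together with its existentially closed demand. Multiplied out, this is a UCQ. The KB is inconsistent and does not AR-entail $\alpha$.

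**Claim 2.** *$\mathcal M$ halts iff there is a hypothesis.*

(⇒) Let $\mathcal H$ consist of the store from Lemma 7, the assertions $F_1(x_j),F_2(x_j)$ for $j\le n$, and $N(b_1,x_j,x_{j+1}),L(b_1,x_{j+1})$ for $j<n$. Every repair contains the store and exactly one mode, since $M_0(b_1)$ clashes only with modes. Maximality gives the demand in each case.

- With $M_1$, all $F_1$- and $N$-assertions are absent. So all $L$-assertions and one $F_2(x_j)$ are present.
- With $M_2$, likewise, all $N$-assertions and one $F_2(x_j)$ are present.
- With $M_3$, all $L$- and $N$-assertions are absent. So $F_1(x_j)$ and $F_2(x_j)$ are present for some $j$.
- With $M_4$, all $F_2$-assertions are absent. If no $F_1(x_j)$ is present, each is blocked by $L(b_1,x_j)$ or $N(b_1,x_j,x_{j+1})$. This needs $n+1$ blockers. But the blockers form $n$ clashing pairs.

(⇐) Suppose that $\mathcal H$ is a hypothesis and $\mathcal M$ does not halt. Let $\mathcal B$ be a maximal store in $\mathcal A\cup\mathcal H$, and $G$ its set of reachable individuals. A match in $\mathcal A\cup\mathcal H$ that is compatible with $\mathcal B$ has all its data assertions in $\mathcal B$. A match that is compatible with a mode satisfies the demand of that mode.

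Let $D=\{x\mid F_1(x)\in\mathcal H\}$ and $x\in D$. We apply Lemma 3(i) three times.

- The set $\{M_3(b_1),F_1(x)\}$ yields $F_2(x)\in\mathcal H$.
- If $x\notin G$, the set $\mathcal B\cup\{M_1(b_1),F_2(x)\}$ yields $L(b_1,x)\in\mathcal H$.
- If $x\in G$, the set $\mathcal B\cup\{M_2(b_1),F_2(x)\}$ and Lemma 7 yield $N(b_1,x,y_x)\in\mathcal H$ for some $y_x\in G$.

Now
$$\{M_4(b_2)\}\cup\{L(b_1,x)\mid x\in D\setminus G\}\cup\{N(b_1,x,y_x)\mid x\in D\cap G\}$$
is consistent, and incompatible with every $F_1(x)\in\mathcal H$. This contradicts Lemma 3(i). ∎

The restriction to width two is equally necessary, already for description logics.

**Theorem 9.** *The existence problem is undecidable for a fixed KB whose TBox consists of functionality axioms and axioms $B_1\sqsubseteq\neg B_2$ and $B_1\sqcap B_2\sqcap B_3\sqsubseteq\bot$. This holds even if $\Sigma$ contains all concept and role names.*

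*Proof.* Besides the constraints on data assertions, the TBox declares a role $p$ functional and contains
$$\exists p^-\sqcap\exists l_1^-\sqcap\exists l_2^-\sqsubseteq\bot,\qquad \exists e^-\sqcap\exists l_1^-\sqcap\exists l_2^-\sqsubseteq\bot,\qquad \exists p^-\sqcap\exists e\sqcap\exists t^-\sqsubseteq\bot.$$
The concepts $M_0,M_1,M_2$ are pairwise disjoint. For $i\in\{1,2\}$, we add $M_i\sqsubseteq\neg\exists t$ and $M_i\sqsubseteq\neg\exists l_{3-i}$. The ABox contains $\mathit{Zero}(0)$ and the three modes $M_i(a)$. The observation is the existentially closed disjunction of
$$M_0(a)\wedge p(a,x)\wedge\big(t(a,x)\vee(\mathit{next}(x,y)\wedge e(x,y))\big)$$
and, for $i\in\{1,2\}$,
$$M_i(a)\wedge p(a,x)\wedge\big(\mathit{Start}(x)\vee l_i(a,x)\big)\wedge\big(\mathit{End}(x)\vee(\mathit{Step}(x,y)\wedge e(x,y)\wedge l_i(a,y))\big).$$

Suppose that $\mathcal M$ halts. Extend the store from Lemma 7 by $p(a,x_j),t(a,x_j)$ for $j\le n$, and by $e(x_j,x_{j+1})$, $l_1(a,x_{j+1})$, $l_2(a,x_{j+1})$ for $j<n$. Every repair contains the store and exactly one mode.

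A repair with $M_i(a)$, $i\in\{1,2\}$, has no $t$- or $l_{3-i}$-assertions. It therefore contains all $e$- and $l_i$-assertions and one $p$-assertion, and entails the observation.

Consider a repair with $M_0(a)$. If it has no $p$-assertion, then every $x_j$ has an outgoing $e$-edge, or incoming edges for both $l_1$ and $l_2$. Only the first is possible for $x_0$. By induction and the second ternary axiom, the same holds for every $x_j$, which fails at $x_n$. So some $p(a,x_j)$ is present. By maximality, so is $t(a,x_j)$ or $e(x_j,x_{j+1})$, and the observation is entailed.

Conversely, suppose that $\mathcal H$ is a hypothesis and $\mathcal M$ does not halt. Choose $\mathcal B$ and $G$ as before, and let $D=\{x\mid p(a,x)\in\mathcal H\}$. For $x\in D$, apply Lemma 3(i) to $\mathcal B\cup\{M_i(a),p(a,x)\}$ for $i=1,2$.

If $x\notin G$, we obtain $l_1(a,x),l_2(a,x)\in\mathcal H$. If $x\in G$, we obtain $e(x,y_x),l_1(a,y_x),l_2(a,y_x)\in\mathcal H$, where $y_x\in G\setminus\{x\}$ is the unique *next*-successor of $x$ in $\mathcal B$. In this case, $\mathcal B\cup\{M_0(a),p(a,x),l_1(a,y_x),l_2(a,y_x)\}$ is consistent and incompatible with $e(x,y_x)$, so Lemma 3(i) also gives $t(a,x)\in\mathcal H$. Finally,
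$$\{M_0(a)\}\cup\{l_1(a,x),l_2(a,x)\mid x\in D\setminus G\}\cup\{e(x,y_x),t(a,x)\mid x\in D\cap G\}$$
is consistent, and incompatible with every $p(a,x)\in\mathcal H$. This contradicts Lemma 3(i). ∎

In the combinations studied in [1], requiring a further property often leaves the complexity unchanged. Here, a further property restores decidability.

**Observation 10.** *Existence of conflict-confining hypotheses is decidable for all constraint TBoxes.*

Indeed, if $\mathcal H$ is conflict-confining, the repairs of $\mathcal A\cup\mathcal H$ are the sets $\mathcal R\cup\mathcal H$ for repairs $\mathcal R$ of $\mathcal A$. Keeping one match for each $\mathcal R$ leaves a conflict-confining hypothesis with at most $m\cdot2^{|\mathcal A|}$ assertions.

## 4 Complexity Results for DL-Lite

Theorem 6 gives no explicit bound. For DL-Lite, we obtain one by using that relations are at most binary and that clashing assertions share an individual. Let $C$ be the set of named individuals. The following normal form is proved in Appendix A.1.

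**Lemma 11.** *Suppose that a DL-Lite$_A$ abduction problem has a hypothesis. Then there are a set $K\supseteq C$ of at most exponentially many individuals and a finite robust family $\mathcal S$, with $V(\mathcal S)\setminus\mathcal A$ over $\Sigma$, such that distinct members of $\mathcal S$*

1. *share only individuals in $K$, and*
2. *do not coincide up to renaming the individuals outside $K$.*

*For DL-Lite$_R$, one can achieve $|K|\le|C|(1+2|\Sigma|)$.*

**Theorem 12.** *The existence problem is (i) $\Sigma_3^P$-complete for DL-Lite$_{core}$ and DL-Lite$_R$, and (ii) NExpTime$^{\rm NP}$-complete for DL-Lite$_A$.*

*Proof.* We begin with membership in (ii). With $s$ relation symbols, the family in Lemma 11 has at most $(s(|K|+2m)^2+1)^m$ members. So it suffices to guess an exponentially large $\mathcal H$. We list all matches in $\mathcal A\cup\mathcal H$ in exponential time, and ask the NP oracle whether some repair contains none of them.

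For membership in (i), the family may still be exponential, so we represent it implicitly. We guess

- a set $K\supseteq C$ of polynomial size,
- an ABox $\mathcal B\supseteq\mathcal A$ over the individuals $K$, with $\mathcal B\setminus\mathcal A$ over $\Sigma$, and
- a set $\Pi$ of *stubs*, which are assertions $Q(x,z_{x,Q})$ over $\Sigma$ with $x\in K$, each having its own individual $z_{x,Q}\notin K$.

The stub of an assertion $Q(x,y)$ with $x\in K$ and $y\notin K$ is $Q(x,z_{x,Q})$. A match is *admissible* if it avoids all $z_{x,Q}$, its assertions over $K$ are in $\mathcal B$, its other assertions are over $\Sigma$, and all their stubs are in $\Pi$. We accept if every consistent subset of $\mathcal B\cup\Pi$ is compatible with an admissible match. By (D1) and (D2), this is a $\Sigma_3^P$ procedure.

For correctness, we use the following consequence of (D1) in the absence of functionality. Let $x\in K$ and $y\notin K$. An assertion containing neither $y$ nor $z_{x,Q}$ clashes with $Q(x,y)$ iff it clashes with its stub.

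Suppose that the procedure accepts. Take one copy of each admissible match up to renaming outside $K$, with different copies sharing only individuals in $K$. Let $I$ be a consistent set of assertions from these copies and $\mathcal A$. Its assertions over $K$, together with its stubs, form a consistent subset of $\mathcal B\cup\Pi$. This subset is compatible with one of the copies, say $S$. The assertions of $I\setminus S$ share only individuals in $K$ with $S$, so $S$ is compatible with $I$. Hence the copies form a robust family, and Lemma 3(ii) applies.

Conversely, take $K$ and $\mathcal S$ from Lemma 11. Let $\mathcal B$ consist of the assertions of $V(\mathcal S)$ over $K$, and $\Pi$ of the stubs of $V(\mathcal S)$. Given a consistent $I\subseteq\mathcal B\cup\Pi$, replace each stub by an assertion of $V(\mathcal S)$ having that stub. The result $I'$ is consistent, since any two of its assertions lie in a common match or share only individuals in $K$. Some $S\in\mathcal S$ is compatible with $I'$, and $S$ is admissible. As $I\cup S$ maps onto $I'\cup S$, it is compatible with $I$.

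Hardness is shown in Appendix A.2. ∎

## 5 Conclusion and Outlook

With UCQ observations and fresh individuals, the cost of AR-abduction is governed by the conflicts that hypotheses themselves create. Keys and two-atom negative constraints admit only finitely many subset-minimal hypotheses up to renaming. Adding any set of FDs outside BCNF, or a third atom in negative constraints, makes existence undecidable.

Several questions remain open. We have no explicit complexity bound for keys of arbitrary arity. The lower bound for DL-Lite$_A$ uses both functionality and role inclusions, so functionality alone may be cheaper. Finally, Theorem 8 uses negative constraints, and the frontier for FDs without them may lie elsewhere.

## A Technical Appendix

### A.1 Proof of Lemma 11

Let $\mathcal H$ be a hypothesis.

**Step 1: removing clashes far from the data.** Call an assertion *outer* if all its individuals are fresh. Let $O$ be a maximal consistent set of outer assertions of $\mathcal H$, and delete from $\mathcal H$ every assertion that is incompatible with $O$.

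No assertion of $\mathcal A$ shares an individual with $O$. So every repair of the smaller ABox contains $O$, and is therefore a repair of the original one. Thus $\mathcal H$ is still a hypothesis, its outer assertions are those of $O$, and they clash with nothing in $\mathcal A\cup\mathcal H$.

A *functional step* leads from $x$ to $y$ along an assertion $Q(x,y)$ with $Q$ functional. Let $\mathrm{cl}(Y)$ be the set of individuals reached from $Y$ by at most $m$ functional steps in $O$. With $\rho$ functionality axioms, we have $|\mathrm{cl}(Y)|\le c|Y|$ for $c=(\rho+1)^m$.

**Step 2: choosing representatives.** A *port* is a pair $\pi=(a,Q)$ of a named individual and a role over $\Sigma$. It is *functional* if $Q$ is. A *spoke* at $\pi$ is an assertion $Q(a,d)$ with $d$ fresh. Let $D_\pi$ be the set of fresh ends of the spokes at $\pi$ in $\mathcal H$, and let $k\le2|C||\Sigma|$ be the number of ports.

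We divide the ports into *small* and *large* ones, and put $K_0=\bigcup_{\pi\text{ small}}D_\pi$. For each large $\pi$, we choose $d_\pi\in D_\pi$ such that
$$d_\pi\notin\mathrm{cl}\big(K_0\cup\{d_{\pi'}\mid\pi'\text{ large},\ \pi'\ne\pi\}\big).\tag{1}$$

For DL-Lite$_A$, let $\theta_j=(2k^2c)^j$. For some $j\in\{0,\dots,k\}$, no $|D_\pi|$ lies in $(\theta_j,\theta_{j+1}]$. Call $\pi$ small if $|D_\pi|\le\theta_j$, so that $|K_0|\le k\theta_j$. Choose the $d_\pi$ uniformly and independently. Then (1) fails for a given $\pi$ with probability at most $2kc\theta_j/|D_\pi|<1/k$, so some choice succeeds.

For DL-Lite$_R$, we have $\mathrm{cl}(Y)=Y$. Let the small ports form a maximal set $\Gamma$ with $|\bigcup_{\pi\in\Gamma}D_\pi|\le|\Gamma|$, so that $|K_0|\le k$. By maximality, the sets $D_\pi\setminus K_0$ of the large ports satisfy Hall's condition. A system of distinct representatives gives (1).

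Write $\sigma_\pi$ for the spoke at $\pi$ that ends in $d_\pi$, and set
$$K=C\cup\mathrm{cl}\big(K_0\cup\{d_\pi\mid\pi\text{ large and functional}\}\big).$$
This set has the required size in both cases.

**Step 3: defining the family.** Call a match $S\subseteq\mathcal A\cup\mathcal H$ *good* if, at each large functional port $\pi$, it has no spoke other than $\sigma_\pi$. An individual of $S$ is *rigid* if it is reached from $C\cup K_0$ by zero or more functional steps in $S$.

In a good match, a shortest such path of positive length has one of two forms. Either it starts in $K_0$ and uses only outer assertions, or it starts with some $\sigma_\pi\in S$ and continues with outer assertions. So all rigid individuals are in $K$. Moreover, by (1), if $d_\pi$ is rigid, then $\sigma_\pi\in S$.

For each good match $S$, obtain $S^\circ$ by replacing its non-rigid individuals injectively by *private* ones, which occur nowhere else. Keep one copy from each class of such sets up to renaming private individuals, and let $\mathcal S$ be the resulting family. It satisfies conditions 1 and 2 of the lemma, and $V(\mathcal S)$ has the following properties.

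- **(α)** An assertion mentioning $d_\pi$ is compatible with $\sigma_\pi$, as both lie in one match.
- **(β)** No functional step leads from a non-private individual to a private one.
- **(γ)** A spoke with a private end is at a large non-functional port. A spoke at a large functional port $\pi$ equals $\sigma_\pi$.

**Step 4: robustness.** Let $I\subseteq V(\mathcal S)$ be consistent. Form $J\subseteq\mathcal A\cup\mathcal H$ from the assertions of $I$ without private individuals, and add $\sigma_\pi$ whenever $I$ has a spoke at $\pi$ with a private end.

The set $J$ is consistent. By (α) and (1), a clash involving an added $\sigma_\pi$ could only occur at its named end. By (γ), it would be of type (N), and so it would already occur in $I$.

Extend $J$ by a maximal set of spokes $\sigma_\pi$ at large functional ports that keeps it consistent. By Lemma 3(i), some match $S\subseteq\mathcal A\cup\mathcal H$ is compatible with $J$.

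We claim that $S$ is good. Suppose it has a spoke $\tau\ne\sigma_\pi$ at a large functional port $\pi$. Then $\sigma_\pi\notin J$, so $\sigma_\pi$ clashes with some $g\in J$. By (α) and (1), $g$ does not mention $d_\pi$. So the clash is of type (N) or (F) at the named end. By (γ), $g\ne\tau$. Hence $g$ also clashes with $\tau$, a contradiction.

It remains to show that the copy $S^\circ\in\mathcal S$ is compatible with $I$. Suppose that $f\in S^\circ$ clashes with $g\in I$, and let $\tilde f\in S$ be the original of $f$. As $g\notin S^\circ$, the assertions $f$ and $g$ share no private individual.

If $g$ has no private individual, then $g\in J$. A clash of type (N) or (R) carries over to $\tilde f$ and $g$. In a clash of type (F), (β) gives $f=\tilde f$. Both contradict the choice of $S$.

Otherwise, $g=Q(x,y)$, where $x$ is shared with $f$ and $y$ is private. Type (R) is impossible, and (β) excludes type (F). So the clash is of type (N) at $x$. If $x$ is named, then $\sigma_{(x,Q)}\in J$ is incompatible with $\tilde f$, contradicting the choice of $S$. If $x$ is fresh, then the original of $g$ is an outer assertion incompatible with $\tilde f$, contradicting Step 1. ∎

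### A.2 Constructions Used for Theorem 12

For a 3-CNF $\varphi(\bar z)$, we use the standard encoding of satisfiability by a conjunctive query. The ABox $\mathcal A_\varphi$ contains $\mathit{Bool}(0)$ and $\mathit{Bool}(1)$. For each clause $\kappa$ with variables $z_1,z_2,z_3$ and each assignment $\nu$ to them that satisfies $\kappa$, it contains $t_{\kappa,i}(o_{\kappa,\nu},\nu(z_i))$ for $i=1,2,3$.

The query $q_\varphi(\bar z)$ has the atoms $\mathit{Bool}(z)$ for all variables $z$, and the atoms $t_{\kappa,i}(y_\kappa,z_i)$ with $y_\kappa$ existentially quantified. Its answers over $\mathcal A_\varphi$ are the satisfying assignments of $\varphi$. None of these symbols will belong to $\Sigma$.

**$\Sigma_3^P$-hardness for DL-Lite$_{core}$.** Let $\Phi=\exists X\forall Y\exists Z\,\varphi$ with $X,Y$ nonempty. For $v\in X\cup Y$, the TBox contains $\exists r_v\sqsubseteq\neg\exists r_v^-$. The only consistent $r_v$-assertions over $\{0,1\}$ are $r_v(0,1)$ and $r_v(1,0)$, and they clash. Their first argument encodes the value of $v$.

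Let $\mathcal A=\mathcal A_\varphi\cup\{r_y(0,1),r_y(1,0)\mid y\in Y\}$ and $\Sigma=\{r_x\mid x\in X\}$. The observation is the existential closure of
$$q_\varphi\wedge\bigwedge_{v\in X\cup Y}\big(r_v(v,v')\wedge \mathit{Bool}(v')\big).$$
If $\Phi$ is true, the encoding of a witnessing assignment to $X$ is a hypothesis, since the repairs then correspond to the assignments to $Y$.

Conversely, given a hypothesis, fix a maximal consistent subset $I$ of its assertions over $\{0,1\}$. Apply Lemma 3(i) to $I$ together with the encoding of any assignment to $Y$. The resulting match shows that $I$ encodes a total assignment to $X$, and that the two assignments extend to one satisfying $\varphi$. So $\Phi$ is true.

**NExpTime$^{\rm NP}$-hardness for DL-Lite$_A$.** Consider sentences $\exists\bar f\,\forall\bar g\,\psi$, where $\bar f,\bar g$ range over Boolean functions and $\psi$ is a quantified Boolean formula in which these may be applied. Their truth problem is NExpTime$^{\rm NP}$-complete [14, 15].

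We replace the universal propositional variables by further functions in $\bar g$, introduce existential variables for subformulas, and pad arguments. The sentence then has the form
$$\Phi=\exists\bar f\,\forall\bar g\,\exists\bar z\,\Big(\varphi(\bar z)\wedge\bigwedge_jh_j(\bar u_j)=v_j\Big).$$
Here $\varphi$ is a 3-CNF, each $h_j$ is among $\bar f,\bar g$, all functions have arity $n\geq1$, and $\bar u_j,v_j$ are taken from $\bar z$.

The TBox declares functional the roles $l$, $r$, $\mathit{bit}_i$ and $\mathit{sel}_i$ for $1\le i\le n$, and $s_h$ for each function $h$. It further contains

- $l\sqsubseteq \mathit{child}$ and $r\sqsubseteq \mathit{child}$,
- $\exists\mu_i\sqsubseteq\neg\exists\mu_j$ for distinct $i,j\in\{0,1,2\}$, and
- $\exists\mu_b^-\sqsubseteq\neg\exists s_g^-$ for $b\in\{0,1\}$ and $g$ in $\bar g$.

The ABox consists of $\mathcal A_\varphi$, all $\mathit{sel}_i(a,0)$ and $\mathit{sel}_i(a,1)$, and the modes $\mu_0(a,1)$, $\mu_1(a,0)$, $\mu_2(a,a)$. The signature $\Sigma$ consists of $l$, $r$, all $\mathit{bit}_i$ and all $s_h$.

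Let $\mathit{Leaf}(\bar x,y)$ be the conjunctive query stating that a *child*-path of length $n$ leads from $a$ to $y$, and that $\mathit{bit}_i(y,x_i)$ holds for all $i$. The observation is the existentially closed disjunction of
$$\mu_b(a,1-b)\wedge\bigwedge_i \mathit{sel}_i(a,x_i)\wedge \mathit{Leaf}(\bar x,y)\wedge\bigwedge_{g\text{ in }\bar g}s_g(y,b)\qquad(b=0,1)$$
and
$$\mu_2(a,a)\wedge q_\varphi(\bar z)\wedge\bigwedge_j\big(\mathit{Leaf}(\bar u_j,y_j)\wedge s_{h_j}(y_j,v_j)\big).$$

Suppose that $\bar f$ witnesses $\Phi$. Take a full binary $l,r$-tree of depth $n$ with root $a$ and fresh leaves $y_{\bar x}$ for $\bar x\in\{0,1\}^n$. Add all $\mathit{bit}_i(y_{\bar x},x_i)$, all $s_f(y_{\bar x},f(\bar x))$ for $f$ in $\bar f$, and both $s_g(y_{\bar x},0)$ and $s_g(y_{\bar x},1)$ for $g$ in $\bar g$.

Every repair has exactly one mode and one value for each $\mathit{sel}_i$. With $\mu_b$ for $b\in\{0,1\}$, it contains all $s_g(y_{\bar x},b)$, and the corresponding disjunct holds. With $\mu_2$, its $s_g$-assertions define total functions $\bar g$, and the last disjunct holds by the choice of $\bar f$. So we have a hypothesis.

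Conversely, let $\mathcal H$ be a hypothesis. Let $\mathcal B$ be a maximal consistent set of its assertions over $l$, $r$, the $\mathit{bit}_i$, and the $s_f$ for $f$ in $\bar f$. Matches in $\mathcal A\cup\mathcal H$ that are compatible with $\mathcal B$ take all their assertions over these roles from $\mathcal B$.

For $\bar x\in\{0,1\}^n$ and $b\in\{0,1\}$, apply Lemma 3(i) to
$$\mathcal B\cup\{\mu_b(a,1-b)\}\cup\{\mathit{sel}_i(a,x_i)\mid 1\le i\le n\}.$$
This gives an individual $y$ such that $\mathcal B$ entails $\mathit{Leaf}(\bar x,y)$ and $s_g(y,b)\in\mathcal H$ for all $g$.

By functionality, at most $2^n$ individuals end a *child*-path of length $n$ from $a$ in $\mathcal B$, and each has at most one address $\bar x$. Hence each address has exactly one leaf $y_{\bar x}$, these leaves are distinct, and $\mathcal H$ contains both $s_g(y_{\bar x},0)$ and $s_g(y_{\bar x},1)$.

Define $f(\bar x)=1$ iff $s_f(y_{\bar x},1)\in\mathcal B$. For arbitrary functions $\bar g$, apply Lemma 3(i) to
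$$\mathcal B\cup\{\mu_2(a,a)\}\cup\{s_g(y_{\bar x},g(\bar x))\mid g\text{ in }\bar g,\ \bar x\in\{0,1\}^n\}.$$
The resulting match entails the last disjunct. By functionality of the roles $s_h$, it provides values for $\bar z$ that satisfy $\varphi$ and all equations $h_j(\bar u_j)=v_j$. Thus $\Phi$ is true.

Both reductions run in polynomial time and produce inconsistent KBs that do not AR-entail the observation. ∎
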